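\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\F}{\mathbb F}
\newcommand{\SE}{\Sigma_e}
\newcommand{\SV}{\Sigma_v}
\newcommand{\need}{\mathit{need}}
\newcommand{\offer}{\mathit{offer}}
\newcommand{\work}{\mathit{work}}
\newcommand{\Zo}{Z^{\mathrm{old}}}
\newcommand{\es}{\mathsf e}
\newcommand{\Repair}{\textsf{Repair}}

\begin{document}
\sloppy

\title{Computing Crisp Simulations for Fuzzy Graphs with at Most $n^{1-\varepsilon}$ Distinct Degrees per Vertex in Time $n^3/2^{(\log n)^{1-o(1)}}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
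Simulations and directed simulations compare the behavior of states in graph-based structures. For two fuzzy labeled graphs with $n$ vertices and $m$ nonzero edges, Nguyen computes the largest crisp simulation and the largest crisp directed simulation in time $O((m+n)n)$, which is cubic for dense graphs. We give deterministic algorithms that are faster for dense graphs, unless both the number of distinct degrees at a vertex and the number of refinement rounds are nearly linear or larger. Suppose that, in one of the graphs, the edges at each vertex carry at most $n^{1-\varepsilon}$ distinct fuzzy degrees, for a fixed $\varepsilon>0$. Then both relations can be computed in time $n^{3-\Omega(1/(\log\log n)^3)}$. The same holds for arbitrary degrees if fixpoint iteration stabilizes within $n^{1-\varepsilon}$ rounds. The time drops to $n^{3-\Omega(1/\log\log n)}$ if one graph is acyclic or has a bounded number of distinct degrees per vertex. In particular, this bound holds for the simulation preorder of an arbitrary crisp graph. The results carry over to fuzzy automata.
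\end{abstract}

\section{Introduction}
\label{sec:intro}

A state simulates another state if it has all the labels of that state and can answer each of its moves, again reaching a simulating state. Directed simulation~\cite{KR97} asks in addition that the moves of the first state be answered by the second. These relations preserve existential and positive modal formulas, respectively, and are used to compare and reduce automata and transition systems. In a fuzzy graph every edge has a degree in $[0,1]$, and a move must be answered by a move of at least the same degree. Throughout this article, the degree of an edge means this fuzzy value.

Nguyen~\cite{Nguyen20} proved that the largest crisp simulation and the largest crisp directed simulation between two fuzzy graphs can be computed in time $O((m+n)n)$, where $n$ counts vertices and $m$ counts nonzero edges. Our aim is to lower this bound for dense graphs, where it is $O(n^3)$. The following works are the most relevant.

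\begin{itemize}
\item For crisp graphs, the bound $O((m+n)n)$ goes back to Bloom and Paige~\cite{BP95} and Henzinger, Henzinger and Kopke~\cite{HHK95}. Later algorithms~\cite{RT07,Cece17} are faster when there are few simulation equivalence classes, but remain cubic in the worst case. For fuzzy graphs, the recent review of related work in~\cite{Nguyen26} still reports $O((m+n)n)$.

\item Cairo and Rizzi~\cite{CR17} asked whether the simulation preorder can be computed in subcubic time. They obtained time $n^{\omega+o(1)}$ for acyclic crisp graphs, where $\omega$ is the exponent of matrix multiplication. For cyclic graphs they obtained certificates that can be verified in truly subcubic time.

\item Larsen and Williams~\cite{LW17} multiply a Boolean $n\times n$ matrix by $n$ vectors, given online, in randomized time $n^3/2^{\Omega(\sqrt{\log n})}$. Hu and Polak~\cite{HP24} relate this problem to its min-max variant. These results do not directly give algorithms for simulation, where $n$ vectors undergo up to $n^2$ changes in total and each change may depend on the previous one.
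\end{itemize}

We use two parameters, defined precisely in Section~\ref{sec:prel}. The first, $l$, is the largest number of distinct degrees at a vertex, in whichever of the two graphs this number is smaller. It is at most $n$, even if all the edges have different degrees. The s	econd, $h$, is the number of rounds of the usual fixpoint iteration. Let $\nu=\min(l,h)$ and $t=2+\log(n/\nu)$. For fixed label alphabets, we compute both relations deterministically within each of the bounds
\begin{equation}\label{eq:bounds}
O\bigl(\nu\cdot n^{3-c/\log\log n}\bigr)
\qquad\text{and}\qquad
\frac{n^3(\log n)^{O(1)}}{2^{\,c\,t/(\log t)^3}},
\end{equation}
where $c>0$ is an abs	olute constant (Theorems~\ref{thm:main} and~\ref{thm:directed}). This has the following consequences.
\begin{itemize}
\item If $\nu$ is bounded, for instance if one graph is crisp, the time is $n^{3-\Omega(1/\log\log n)}$. We get the same bound for arbitrary degrees when one graph is acyclic (Corollary~\ref{cor:acyclic}).
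\item If $\nu\le n^{1-\varepsilon}$, the time is $n^{3-\Omega(1/(\log\log n)^3)}$. This covers all graphs whose degrees are given with $(1-\varepsilon)\log n$ bits of precision.
\item If $\nu\le n/2^{(\log\log n)^2}$, we still save more than any fixed power of $\log n$.
\end{itemize}
In the first two cases the saving is $2^{(\log n)^{1-o(1)}}$, well beyond savings of the form $2^{O(\sqrt{\log n})}$. We obtain no improvement for sparse graphs, or when $\nu$ is within a polylogarithmic factor of $n$. The constants are very large, so the results are of asymptotic interest.

Our skeleton is the removal process of~\cite{HHK95,Nguyen20}, rearranged so that the sorted edge lists of~\cite{Nguyen20} need not be traversed entry by entry. The main work lies in a data structure that finds the first surviving part of every list. It uses a lemma on online products with thin matrices, which we prove in full because we know of no published bound that is strong enough. Earlier ideas are credited where they enter.

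Section~\ref{sec:prel} contains definitions. Section~\ref{sec:sim} treats simulations, Section~\ref{sec:dir} directed simulations, and Section~\ref{sec:aut} fuzzy automata. Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prel}

We follow the setting of~\cite{Nguyen20}. The sets $\SV$ and $\SE$ of vertex and edge labels are finite, and their sizes are treated as constants. A \emph{fuzzy graph} $G=\tuple{V,E,L}$ has a finite vertex set $V$, edge degrees $E:V\times\SE\times V\to[0,1]$, and vertex labels $L:V\to[0,1]^{\SV}$. It is \emph{crisp} if all degrees are $0$ or $1$, and \emph{acyclic} if its nonzero edges form no directed cycle.

Let $G'=\tuple{V',E',L'}$ be a second fuzzy graph and $n=|V|+|V'|$. For a pair $\tuple{x,x'}\in V\times V'$ and a relation $Z\subseteq V\times V'$, consider the conditions
\begin{align}
& L(x)\le L'(x')\ \text{pointwise},\label{eq:lab}\\
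& \forall r,y:\ E(x,r,y)>0\ \Rightarrow\ \exists y'\,\bigl(\tuple{y,y'}\in Z\ \land\ E(x,r,y)\le E'(x',r,y')\bigr),\label{eq:fwd}\\
& \forall r,y':\ E'(x',r,y')>0\ \Rightarrow\ \exists y\,\bigl(\tuple{y,y'}\in Z\ \land\ E'(x',r,y')\le E(x,r,y)\bigr).\label{eq:bwd}
\end{align}
We call $Z$ a \emph{(crisp) simulation} if all its pairs satisfy \eqref{eq:lab} and \eqref{eq:fwd}, and a \emph{(crisp) directed simulation} if they also satisfy \eqref{eq:bwd}.

Let $Z_0$ consist of the pairs satisfying \eqref{eq:lab}. Let $Z_{i+1}$ consist of the pairs of $Z_i$ that satisfy \eqref{eq:fwd} with $Z=Z_i$; in the directed case, require \eqref{eq:bwd} as well. The \emph{number of rounds} $h$ is the least $i\ge1$ with $Z_i=Z_{i-1}$. By induction, every $Z_i$ contains all (directed) simulations. Hence $Z_h$ is the largest one.

Let $l(G)$ be the maximum, over $r\in\SE$ and $v\in V$, of the sizes of the sets $\{E(v,r,y)\mid y\in V\}$ and $\{E(x,r,v)\mid x\in V\}$. We put
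\[ l=\min(l(G),l(G')),\qquad \nu=\min(l,h),\qquad t=2+\log(n/\nu). \]
The algorithms need not know $\nu$. The only choice that depends on it is a parameter with $O(\log n)$ possible values, and all these values can be tried in an interleaved run.

We use a word RAM with $O(\log n)$-bit words. Degrees are only compared, at unit cost. Logarithms are binary, $[k]=\{1,\dots,k\}$, and $\tO$ hides factors $(\log n)^{O(1)}$.

\section{Computing Simulations}
\label{sec:sim}

We first reduce the problem to $O(\nu n^2)$ requests to an abstract data structure. We then build that structure in three steps and finally analyze the running time.

\subsection{The Skeleton of the Algorithm}
\label{sec:skeleton}

A \emph{monitor} stores at most $n$ fixed \emph{lists} and at most $n$ \emph{sets}. Each list is an ordering of a common universe of at most $n$ elements, and each set is a subset of this universe. Elements can be deleted from the sets. There are two kinds of \emph{requests}, each concerning one set $T$ and one list.
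\begin{itemize}
\item \textsf{first} returns the first element of the list that belongs to $T$, if there is one.
\item \textsf{watch} specifies a prefix of the list that currently meets $T$. The watch \emph{fires}, once, when the prefix becomes disjoint from $T$. At most one watch is pending for a given set and list.
\end{itemize}

The algorithm keeps relations $Z\subseteq\Zo$. For $\tuple{r,y,x'}\in\SE\times V\times V'$, with $\max\emptyset=0$, let
\[
\need(r,y,x')=\max\{E(x,r,y)\mid\tuple{x,x'}\in Z\},\qquad
\offer(r,y,x')=\max\{E'(x',r,y')\mid\tuple{y,y'}\in\Zo\}.
\]
As in~\cite{Nguyen20}, all pairs of $Z$ satisfy \eqref{eq:fwd} with witnesses from $\Zo$ iff $\need\le\offer$ for all triples.

For each $r$ we use two monitors. The first has, for every $y$, the list of all $x\in V$ by nonincreasing $E(x,r,y)$. Its sets are the columns $\{x\mid\tuple{x,x'}\in Z\}$. The second has, for every $x'$, the list of all $y'\in V'$ by nonincreasing $E'(x',r,y')$. Its sets are the rows $\{y'\mid\tuple{y,y'}\in\Zo\}$. Thus each of $\need$ and $\offer$ is found by one \textsf{first} request. Every removal from $Z$ or $\Zo$ is passed on to the relevant monitors.

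\medskip\noindent\textbf{Procedure} $\Repair(r,y,x')$.
\begin{enumerate}
\item While $\need(r,y,x')>\offer(r,y,x')$, remove from $Z$ a pair $\tuple{x,x'}$ attaining $\need(r,y,x')$.
\item If $\need(r,y,x')>0$, place a watch in the second monitor, for the set of $y$ and the list of $x'$, on the prefix $\{y'\mid E'(x',r,y')\ge\need(r,y,x')\}$.
\end{enumerate}

\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Set $Z:=\Zo:=Z_0$, build the monitors, and let $\work$ be the set of all triples.
\item Call $\Repair$ for every triple in $\work$. This is one \emph{round}.
\item If $Z=\Zo$, return $Z$. Otherwise remove from $\Zo$ the pairs removed from $Z$ in this round, let $\work$ be the set of triples whose watches fire as a result, and go to step 2.
\end{enumerate}

\begin{example}
Let $G$ be the path $1\to2\to3$ with degrees $0.5$ and $0.8$. Let $G'$ be the path $1'\to2'\to3'$ with degrees $0.6$ and $0.7$. There is one edge label $r$, and all vertex labels are equal. The first round removes $\{2\}\times V'$ and $\tuple{1,3'}$, and places watches for $\tuple{r,2,1'}$ and $\tuple{r,2,2'}$. Both fire when $\Zo$ is updated. The second round removes $\tuple{1,1'}$ and $\tuple{1,2'}$. The third round has no work, and $\{3\}\times V'$ is returned.
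\end{example}

\begin{lemma}\label{lem:skeleton}
Algorithm 1 returns the largest simulation. It makes $O(\nu n^2)$ requests and spends $\tO(\nu n^2)$ time outside the monitors.
\end{lemma}

\begin{proof}
Number the rounds from $0$, and suppose that round $i$ starts with $Z=\Zo=Z_i$. Every pair removed in this round violates \eqref{eq:fwd} with respect to $Z_i$. A triple outside $\work$ has $\need=0$ or a pending watch. Since $\need$ never increases, such a triple satisfies $\need\le\offer$. Each remaining triple satisfies this inequality after its repair, and $\offer$ is fixed during the round. So the round ends with $Z=Z_{i+1}$, and the algorithm returns $Z_h$ after $h$ rounds.

Let $(a_1,d_1)$ and $(a_2,d_2)$ be the values of $(\need,\offer)$ at the ends of two consecutive repairs of one triple. The watch fired in between, so $a_2\le d_2<a_1\le d_1$. Both values therefore decrease strictly, and the triple is repaired at most $l+1$ times. It is also repaired at most once per round. Each repair makes $O(1)$ requests, plus $O(1)$ for every pair it removes. The lists are sorted in time $\tO(n^2)$, and prefixes are located by binary search.
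\end{proof}

\subsection{Online Products with Thin Matrices}

The next lemma multiplies a matrix with $2^w$ columns by a vector at a cost of only $w^{O(1)}$ per row. Its proof splits an expansion according to which of two summands carries at least half of the degree. This device appears in Babai, G\'al, Kimmel and Lokam~\cite{BGKL03} and in Croot, Lev and Pach~\cite{CLP17}. The windows form a design in the sense of Nisan and Wigderson~\cite{NW94}; Bringmann and Gorbachev~\cite{BG26} use such windows to share computations in offline products. Part~(b) is in the spirit of the entry queries of Alman and Vassilevska Williams~\cite{AV26}.

\begin{lemma}\label{lem:thin}
There is an integer constant $C\ge1$ with the following property. Let $w$ and $u$ be powers of two, with $w$ sufficiently large and $2\log w\le u\le w$. Put $K=2^w$ and $\Lambda=w^{Cw}$. Any matrix $M\in\{0,1\}^{N\times K}$ can be preprocessed deterministically in time $(N+1)\Lambda$ so that, for any $v\in\{0,1\}^K$:
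\begin{enumerate}
\item[(a)] the integer vector $Mv$ can be computed in time $Nw^C+\Lambda$;
\item[(b)] in time $2^{-u}Nw^C+\Lambda$ one can build a \emph{snapshot}, from which any requested entry of $Mv$ can be computed in time $w^{Cu}$.
\end{enumerate}
These operations do not modify the preprocessed data.
\end{lemma}

\begin{proof}
Let $B=4^{10000}$. Let $a$ be a constant multiple of $100$ that is sufficiently large in terms of $B$, and let $e=aw$. The first $w+1$ primes $p\ge200e$ have size $w^{O(1)}$, and their product exceeds $K$. By Chinese remaindering, it suffices to compute $Mv$ modulo one such prime $p$. We work with functions from $\Omega=\F_p^{Be}$ to $\F_p$. Note that $|\Omega|=w^{O(w)}$.

\smallskip\noindent\emph{Step 1: windows.}
Divide the $Be$ variables into $Bw$ \emph{cells} of $a$ variables, indexed by $[w]\times[B]$. A word $\chi\in[B]^w$ determines the \emph{window} consisting of the $e$ variables in the cells $(i,\chi_i)$. At most $2^wB^{w-w/10000}=B^w/K$ words agree with a given word in more than $w/10000$ positions. A greedy choice therefore gives windows $S_1,\dots,S_K$ with
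\[ |S_j\cap S_{j'}|\le e/10000\qquad(j\ne j'). \]
Write $\deg_j$ for the total degree of a polynomial in the variables of $S_j$.

\smallskip\noindent\emph{Step 2: a projection that removes low degrees.}
Identify $\F_p$ with $\{0,\dots,p-1\}$. Every function on $\Omega$ has a unique expansion in the Newton basis
\[ \prod_i z_i(z_i-1)\cdots(z_i-\alpha_i+1),\qquad \alpha\in\Omega. \]
The conversion between values and coefficients is done one variable at a time, with $O(p)$ operations per point and variable. It is triangular: the coefficient of $\alpha$ depends only on the values at points $z\le\alpha$, in the coordinatewise order.

Call a cell \emph{low} in $\alpha$ if its exponents sum to at most $0.45ap$. By Hoeffding's inequality, this has probability at most $\exp(-0.003a)$ for uniform exponents. Divide the cells into $Bw/u$ \emph{chunks} of $u$ cells. Let $\mathcal L\subseteq\F_p^{au}$ be the set of exponent vectors of a chunk that have at least $u/(9B)$ low cells. This set is closed downwards. For large $a$, its density is at most
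\[ 2^u\exp\bigl(-0.003au/(9B)\bigr)\le2^{-u}. \]
For the $i$-th chunk, write $\alpha^{(i)}$ and $z^{(i)}$ for the corresponding parts of $\alpha$ and $z$. Let $I_i$ be the projection that keeps the Newton coefficients with $\alpha^{(i)}\in\mathcal L$. It acts only on the variables of that chunk. By triangularity, $I_if$ depends only on the values of $f$ at points with $z^{(i)}\in\mathcal L$. Put
\[ Q=\prod_i(1-I_i). \]
The kernel of $Q$ has dimension at most $Bw2^{-u}|\Omega|\le|\Omega|/4$. Moreover,
\begin{equation}\label{eq:kill}
\deg_j f\le0.4ep\ \text{ for some } j\quad\Longrightarrow\quad Qf=0 .
\end{equation}
Indeed, every $\alpha$ in the Newton expansion of such an $f$ has exponent sum at most $0.4awp$ on $S_j$. At least $w/9$ cells are then low, so some chunk contains at least $u/(9B)$ low cells.

\smallskip\noindent\emph{Step 3: a large space of good functions.}
Fix $j$. Let $\tau_1,\dots,\tau_e$ be the variables of $S_j$, and let $\es_{j,k}$ be their $k$-th elementary symmetric polynomial. We use the classical fact~\cite{Artin} that the homogeneous polynomials
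\begin{equation}\label{eq:artin}
\prod_{i=1}^e\tau_i^{\beta_i}\ \prod_{k=1}^e\es_{j,k}^{\,n_k},\qquad 0\le\beta_i<i,\quad n_k\ge0,
\end{equation}
span the polynomial ring in $\tau_1,\dots,\tau_e$ over any field. Put $k_0=e/100$ and $D=0.51ep$. Call a product \eqref{eq:artin} of degree at most $D$ \emph{good} if $\sum_{k>k_0}kn_k\ge D/2$, and \emph{bad} otherwise.

For $J\subseteq[e]$, the number of nonnegative integer solutions of $\sum_{k\in J}kn_k\le x$ is at most $(x+e^2)^{|J|}/(|J|!\prod_{k\in J}k)$. This follows by attaching a unit cube to every solution and comparing volumes. There are $e!$ choices of $\beta$, and $D+2e^2\le0.52ep$. So the number of bad products is at most
\[
\frac{(D+e^2)^{k_0}(D/2+e^2)^{e-k_0}}{k_0!\,(e-k_0)!}
\ \le\ \frac{(0.26ep)^e}{e!}\,2^{k_0}\binom e{k_0}
\ \le\ (0.76p)^e .
\]
Here we used $e!\ge(e/2.72)^e$ and $2^{k_0}\binom e{k_0}\le2^{e/10}$.

The good and bad products together span all polynomials of degree at most $D$. By Hoeffding's inequality, these include all but a fraction $\exp(-e/5000)$ of the $p^e$ monomials with individual exponents below $p$. Let $U_j$ be the space of functions on $\Omega$ spanned by the good products, each multiplied by an arbitrary function of the variables outside $S_j$. Its codimension is at most
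\[ \bigl(\exp(-e/5000)+0.76^e\bigr)|\Omega|\le|\Omega|/(4K) \]
for large $a$. Hence $U=\bigcap_jU_j$ has codimension at most $|\Omega|/4$, and $\dim Q(U)\ge|\Omega|/2$. Choose $P\subseteq\Omega$ with $|P|\ge|\Omega|/2$ such that the map $f\mapsto(Qf)|_P$ sends $U$ onto $\F_p^P$.

\smallskip\noindent\emph{Step 4: multiplying a good function by one bit.}
For $v\in\{0,1\}^K$, define
\[ A_v(z)=\Bigl(\sum_{j=1}^K v_j\,\es_{j,k}(z)\Bigr)_{k_0<k\le e}\ \in\F_p^{e-k_0}. \]
We claim that for every $f\in U_j$ there is a function $\Phi_{j,f}(z,\xi)$, independent of $v$, such that
\begin{equation}\label{eq:bit}
Q\bigl(z\mapsto\Phi_{j,f}(z,A_v(z))\bigr)=v_j\,Qf\qquad\text{for all }v\in\{0,1\}^K .
\end{equation}
By linearity, assume that $f$ is a good product times a function of the other variables. Let $W=\sum_{k>k_0}kn_k\ge D/2$. Write each factor $\es_{j,k}$ with $k>k_0$ as $\xi_k+\eta_k$, where $\eta_k=\es_{j,k}-\xi_k$, and expand. Give $\xi_k$ and $\eta_k$ weight $k$. In every term, the weights of the $\xi$-factors and the $\eta$-factors add up to $W$. Let $\Phi_{j,f}$ be the sum of the terms whose $\xi$-factors have total weight at least $W/2$.

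Now substitute $\xi=A_v(z)$. Both $\xi_k$ and $\eta_k$ have $\deg_j$ at most $k$. For $j'\ne j$ and $k>k_0$, multilinearity gives $\deg_j\es_{j',k}\le e/10000\le k/100$. There are two cases.
\begin{itemize}
\item If $v_j=0$, then $\deg_j\xi_k\le k/100$. Every term kept in $\Phi_{j,f}$ has $\deg_j$ at most $D-0.99W/2$.
\item If $v_j=1$, then $\deg_j\eta_k\le k/100$. Every omitted term has $\eta$-weight greater than $W/2$, so it has $\deg_j$ at most $D-0.99W/2$.
\end{itemize}
In both cases $\Phi_{j,f}(z,A_v(z))-v_jf(z)$ has $\deg_j$ at most $0.7525D<0.4ep$. Now \eqref{eq:kill} gives \eqref{eq:bit}.

\smallskip\noindent\emph{Step 5: tables and queries.}
Cut $M$ into $\lceil N/|P|\rceil$ slabs of $|P|$ rows, padding with zeros. For one slab, choose $f_j\in U$ such that $(Qf_j)|_P$ is its $j$-th column. Tabulate
\[ \Psi(z,\xi)=\sum_j\Phi_{j,f_j}(z,\xi)\qquad\text{for all } z\in\Omega,\ \xi\in\F_p^{e-k_0}. \]
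All objects so far have size $w^{O(w)}$. They are found in time $w^{O(w)}$ per slab, by enumeration and Gaussian elimination.

Given $v$, we first tabulate $A_v$ on $\Omega$. This takes time $w^{O(w)}$, once for all slabs. For a slab, let $F(z)=\Psi(z,A_v(z))$. Each value of $F$ costs one table lookup, and by \eqref{eq:bit} the required part of $Mv$ is $(QF)|_P$. Applying $Q$ costs $|\Omega|w^{O(1)}$ per slab. Since $|P|\ge|\Omega|/2$, this proves~(a).

For (b), use the telescoping identity
\[ QF=F-\sum_iI_iF_i,\qquad\text{where } F_i=\prod_{i'<i}(1-I_{i'})F . \]
The snapshot holds $A_v$ and, for each slab and each $i$, the values of $F_i$ on $\{z\mid z^{(i)}\in\mathcal L\}$. The operators $I_{i'}$ with $i'<i$ do not act on chunk $i$. These values can therefore be computed from the values of $F$ on the same set, in time $2^{-u}|\Omega|w^{O(1)}$. Finally, $(I_iF_i)(z)$ is a linear combination of the $|\mathcal L|\le p^{au}=w^{O(u)}$ stored values at points that agree with $z$ outside chunk $i$. Its coefficients can be precomputed.
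\end{proof}

\subsection{Detecting Exhausted Rows}

From now on we identify a row of a Boolean matrix with the set of columns in which it has a one.

\begin{lemma}\label{lem:exhaust}
Let $w\le\log n$, $K$ and $\Lambda$ be as in Lemma~\ref{lem:thin}, and let $q=2^{\lfloor w/3\rfloor}$. Consider a Boolean matrix with rows $X$ and columns $Y$, where $\Lambda\le|X|,|Y|\le n^{O(1)}$. It can be preprocessed in time $O(|X||Y|\Lambda)$ so that the following is possible. For a set $T$ that starts as $Y$ and undergoes online deletions, each row is reported as soon as it is disjoint from $T$, in total time $\tO(|X||Y|/q)$. Any number of sets can share the preprocessing.
\end{lemma}

\begin{proof}
Divide both $X$ and $Y$ into groups of $K$ elements, padding the last groups. Apply Lemma~\ref{lem:thin}, with $u=w$, to the submatrix of each column group and to the transposed submatrix of each row group.

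Divide the deletions into $O(q^2)$ epochs of length $d=\lceil|Y|/q^2\rceil$. At the start of an epoch, compute $|x\cap T|$ for all rows $x$, using one product for each column group. Over all epochs this costs $\tO(q^2|X||Y|/K)=\tO(|X||Y|/q)$. A row with $|x\cap T|>d$ cannot be exhausted during the epoch. Call a row \emph{new} if this is the first epoch at whose start $|x\cap T|\le d$.

We list $x\cap T$ for all new rows at once. Within each row group, split the new rows into batches of $q$ rows and at most one smaller batch. For a batch, one product with the transposed submatrix finds the union of its rows in time $\tO(|Y|)$. At most $qd$ columns of this union belong to $T$. Reading the entries of the batch in those columns takes time $O(q^2d)=O(|Y|)$. A row is new only once, so the total number of batches is
\[ O(|X|/q+q^2|X|/K)=O(|X|/q). \]

For each listed row, keep a counter and register the row with each of its at most $d$ surviving columns. A deletion decrements the counters registered with that column, and a row is reported when its counter is zero. This costs $\tO(|X|d+|Y|)$ in total.
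\end{proof}

\subsection{Maintaining the Fronts of the Lists}

By padding, assume that $n$ is a power of two and that a monitor has $n$ lists over a universe of $n$ elements. Every set starts as the whole universe; dummy elements and initially absent elements are deleted at once.

An \emph{entry} is an occurrence of an element in a list. For a power of two $s$, every list is cut into $n/s$ consecutive \emph{$s$-segments}. We fix a power of two $b$ and call the $b$-segments \emph{blocks}. Relative to a set $T$, an entry is \emph{alive} if its element is in $T$, and a segment is alive if it has an alive entry. The \emph{front} of a list is its first alive block, or $\infty$ if there is none. To \emph{maintain the fronts} for $T$ means to store the fronts of all lists and report their changes after every deletion.

Large blocks are handled directly by Lemma~\ref{lem:exhaust}.

\begin{lemma}\label{lem:coarse}
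For some $g=n^{\Omega(1/\log\log n)}$ and $b=n/g$, after $\tO(n^3/g)$ preprocessing, the fronts can be maintained in total time $\tO(n^2/g)$ per set.
\end{lemma}

\begin{proof}
Let $w$ be the largest power of two with $\Lambda\le\sqrt n$. Then $w=\Theta(\log n/\log\log n)$. Put $g=2^{\lfloor w/6\rfloor}$, so that $g^2\le q$. Apply Lemma~\ref{lem:exhaust} to the $gn\times n$ matrix whose rows are the blocks. Preprocessing takes time $O(gn^{2.5})$, and each set takes time $\tO(gn^2/q)=\tO(n^2/g)$. Moving the fronts past exhausted blocks takes $O(gn)$ steps per set.
\end{proof}

A request will cost $\tO(b)$ time, so large values of $\nu$ require small blocks. The matrix of blocks is then too sparse for Lemma~\ref{lem:exhaust}. We use the following dichotomy. If many segments lose many entries in the same short period, these entries lie in a dense submatrix, and dense submatrices can be extracted in advance. The other entries are mostly dead by the time the front reaches their segment, and can be skipped in groups.

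\begin{lemma}\label{lem:fine}
For every sufficiently large power of two $\theta$ there is a power of two $b=2^{\Theta(\theta\log^3\theta)}$ with the following property. If $b<n$, then after $\tO(n^2b)$ preprocessing, the fronts can be maintained in total time $\tO(n^2/g)$ per set, where $g=2^\theta$.
\end{lemma}

\begin{proof}
With $C$ from Lemma~\ref{lem:thin}, put
\[ k=8C\log\theta+1,\qquad \mu=g^k,\qquad \kappa=\mu g^3,\qquad \gamma=\mu^3 . \]
We use Lemmas~\ref{lem:thin} and~\ref{lem:exhaust} with $u=4\theta$ and with $w$ the least power of two that is at least $15k\theta$. For large $\theta$ we have $w\le\theta^2$. Hence
\begin{equation}\label{eq:params}
2^u=g^4,\qquad w^{Cu}\le\mu/g,\qquad K\ge\gamma\mu\ge\kappa,\qquad q\ge\gamma g,\qquad K\le\Lambda=\mu^{O(k)} .
\end{equation}
Let $H=\mu^{C_1k}$ and $b=\mu^{C_2k^2}$, where first $C_1$ and then $C_2$ is a sufficiently large integer constant. All these parameters except $k$ and possibly $\Lambda$ are powers of two, and $\log b=\Theta(\theta\log^3\theta)$.

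Divide the lists into \emph{bands} of $H$ lists. We distribute the entries of each band among \emph{tiles}. A tile of \emph{scale} $s$ has a set $X$ of $s$-segments as rows, a set $Y$ of elements as columns, and a parameter $\delta\in[1/\gamma,1]$. Every entry assigned to it lies in a segment of $X$ and has its element in $Y$. So the tile is a Boolean $X\times Y$ matrix. Its \emph{weight} is $\delta|X||Y|$. A \emph{piece} is the set of entries in one nonempty row of a tile.

\smallskip\noindent\emph{Step 1: extracting dense tiles.}
In each band, process the scales $s=b,2b,\dots,n/2$ in this order. Look for an $s$-segment $\sigma$ and a set $X$ of $H$ $s$-segments such that at least $Hs/\gamma$ unassigned entries of $X$ have elements occurring in $\sigma$. Assign these entries to a new tile with rows $X$, the elements of $\sigma$ as columns, and $\delta=1/\gamma$. Repeat as long as possible. At the end, assign all remaining entries of the band to one $H\times n$ tile of scale $n$, with $\delta=1/\gamma$.

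Testing one $\sigma$ takes time $\tO(sH)$: each of its elements occurs in $H$ segments, and we take the $H$ segments with the largest counts. A segment that fails the test will always fail. So there are at most $Hn/s$ failed and $\gamma n/s$ successful tests per band and scale. The total time is $\tO(n^2(H+\gamma))$.

\smallskip\noindent\textbf{Claim 1.} \emph{Let $R$ be a set of $s$-segments of one band, where $b\le s<n$, and let $\Delta$ be a set of at most $2gs$ elements. After scale $s$ is processed, at most $(|R|+H)s/(\mu g)$ unassigned entries of $R$ have their element in $\Delta$.}

\smallskip
Enlarge $R$ to $H$ segments if it is smaller. It then suffices to prove the bound $|R|s/(\mu g)$. Suppose this fails, and let $d_y$ count the unassigned entries of $R$ with element $y$. By the Cauchy--Schwarz inequality,
\[ \sum_{y\in\Delta}d_y^2\ \ge\ \frac{|R|^2s}{2\mu^2g^3}\ \ge\ \frac{|R|^2s}{\gamma}. \]
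The left side is at most $\sum_{\sigma\in R}\sum_{y\in\sigma}d_y$. So for some $\sigma\in R$, at least $|R|s/\gamma$ unassigned entries of $R$ have elements in $\sigma$. The best $H$ segments of $R$ contain at least $Hs/\gamma$ of them. Another tile could thus be extracted, a contradiction.

\smallskip\noindent\emph{Step 2: removing much denser submatrices.}
This step is a density increment argument, as in the decompositions of~\cite{AFKLM24}, carried out by dependent random choice~\cite{FS11}. We refine each tile $(X,Y,\delta)$ of scale greater than $b$ as follows. For each tuple of $k+3$ rows, with repetitions allowed, let $Y'$ be their intersection in the current matrix. Let $X'$ consist of the $|X|/\kappa$ rows with the most ones in $Y'$. Suppose that $|Y'|\ge|Y|/\gamma^{k+4}$ and that $X'\times Y'$ has density at least $g\delta$. Then move the entries of $X'\times Y'$ to a \emph{child} tile $(X',Y',g\delta)$ of the same scale. Repeat until no tuple succeeds, and refine the children recursively.

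Densities are at most $1$, so the recursion has depth at most $3k$. By the choice of $C_1$ and $C_2$, every tile satisfies
\begin{equation}\label{eq:size}
|X|\ge H/\kappa^{3k}\ge\kappa\Lambda,\qquad |Y|\ge b/\gamma^{3k(k+4)}\ge\Lambda .
\end{equation}
The tiles of scale $n$ from Step 1 have total weight $n^2/\gamma$. Every other tile has weight at most the number of entries it received when it was created. An entry passes through at most $3k+1$ tiles. Therefore
\begin{equation}\label{eq:weight}
\sum_{\text{tiles}}\delta|X||Y|=\tO(n^2),\qquad \sum_{\text{tiles}}|X||Y|=\tO(\gamma n^2).
\end{equation}
A tile has at most $\kappa\gamma^{k+5}$ children, and one search takes time $\tO(H^{k+3}|X||Y|)$. So Step 2 takes time $\tO(n^2\mu^{O(k^2)})$, which is $\tO(n^2b)$ for large $C_2$.

\smallskip\noindent\textbf{Claim 2.} \emph{In a refined tile, if $R\subseteq X$, $\Delta\subseteq Y$ and $|\Delta|\le|Y|/\kappa$, then $R\times\Delta$ contains at most $2g^2\delta\,(|R|+|X|/\kappa)\,|Y|/\kappa$ ones.}

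\smallskip
Enlarge $R$ to $|X|/\kappa$ rows if it is smaller. It then suffices to prove the bound $2g^2\delta|R||Y|/\kappa$. Suppose this fails. Let $j=k+3$, and let $d_y$ now be the fraction of the rows of $R$ that contain $y$. By convexity, and since $g^{j+1}=g\kappa\ge4\kappa$,
\[ \sum_{y\in Y}d_y^{\,j+1}\ \ge\ (2g^2\delta)^{j+1}|Y|/\kappa\ \ge\ 4(2g\delta)^{j+1}|Y| . \]
For every $d\ge0$ we have $d^j(d-g\delta)\ge d^{j+1}/2-(2g\delta)^{j+1}$, as one checks separately for $d\ge2g\delta$ and $d<2g\delta$. If $Y'$ is the intersection of $j$ independent uniform rows of $R$, it follows that
\[ \mathbb E\sum_{y\in Y'}(d_y-g\delta)=\sum_{y\in Y}d_y^{\,j}(d_y-g\delta)\ \ge\ (2g\delta)^{j+1}|Y|\ \ge\ |Y|/\gamma^{k+4}. \]
Some tuple attains at least this value. For this tuple, $|Y'|\ge|Y|/\gamma^{k+4}$, and $R\times Y'$ has density at least $g\delta$. The best $|X|/\kappa$ rows have at least the same density on $Y'$. Another child could thus be created, a contradiction.

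\smallskip\noindent\emph{Step 3: tables.}
Preprocess every tile of scale $b$ by Lemma~\ref{lem:exhaust}. In every other tile, divide $Y$ into groups of $K$ columns, padding the last one. Split the entries of each row within each group into \emph{packets} of $\mu$ entries and at most one smaller packet. For each group, preprocess by Lemma~\ref{lem:thin} the matrix whose rows are its packets. By \eqref{eq:weight}, all this takes time $\tO(\gamma n^2\Lambda)=\tO(n^2b)$.

For a tile, let $W$ be its number of entries plus its weight. The sum of $W$ over all tiles is $\tO(n^2)$. A tile has $O(W/\mu+|X||Y|/K)=O(W/\mu)$ packets.

\smallskip\noindent\emph{Step 4: processing one set $T$.}
Each deletion is passed to the tiles that have the deleted element as a column. Tiles of scale $b$ run Lemma~\ref{lem:exhaust}. Every other tile starts a new \emph{epoch} at the beginning and after every $\lfloor|Y|/\kappa\rfloor$ deletions from $Y$. So it has $O(\kappa)$ epochs. At the start of an epoch it builds, for each column group, a snapshot for the characteristic vector of $T$.

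To \emph{open} a piece of scale greater than $b$, we ask the current snapshots which of its packets met $T$ at the start of the epoch. We scan just these packets and obtain all alive entries of the piece.

For each list we keep a priority queue, whose keys are block numbers. It contains:
\begin{itemize}
\item each piece of scale $b$ that has an alive entry, keyed by its block;
\item each unopened piece of larger scale, keyed by the first block of its segment;
\item each alive entry of an opened piece, keyed by its block.
\end{itemize}
Items of the first kind are removed when Lemma~\ref{lem:exhaust} reports them. Items of the third kind are registered with their elements and are removed when these are deleted. Initially, and after the updates caused by a deletion, we visit each queue that has changed. As long as its minimum is an unopened piece, we open that piece and replace it by its alive entries.

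Every alive entry is represented by an item whose key is at most the number of its block. When the openings stop, the minimum item certifies an alive entry in the block given by its key. So the minimum key is the front, and an empty queue means that the front is $\infty$. Also, when a piece is opened, all earlier segments of its scale in its list are dead.

\smallskip\noindent\emph{Step 5: time for one set.}
We may assume that $T$ eventually becomes empty, since further deletions only add work. Passing on the deletions and initializing the queues costs $\tO(\sum(|X|+|Y|))$, summed over the tiles. This is $\tO(n^2/g)$ by \eqref{eq:params}--\eqref{eq:weight}. The tiles of scale $b$ cost $\tO(\gamma n^2/q)=\tO(n^2/g)$.

Consider a tile of larger scale. Its snapshots cost
\[ O(\kappa)\cdot\tO\Bigl(\frac{W}{\mu g^4}+\frac{\Lambda|Y|}{K}\Bigr)=\tO(W/g), \]
since $\kappa\Lambda\le|X|$ and $K\ge\gamma g$. Each packet is queried at most once, at cost $\mu/g$, which gives $O(W/g)$ in total. It remains to bound the scanning, which also pays for the queue items of the third kind. Each scanned packet is of one of two types.

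\emph{Packets with no alive entry.} Such a packet lost an entry during the current epoch. Let $R_i$ be the set of rows opened in epoch $i$, and let $\Delta_i$ be the set of columns deleted in that epoch. The sets $R_i$ are disjoint. By Claim 2, the number of these packets in the tile is at most
\[ \sum_i2g^2\delta\Bigl(|R_i|+\frac{|X|}\kappa\Bigr)\frac{|Y|}\kappa=O\Bigl(\frac{g^2W}\kappa\Bigr)=O\Bigl(\frac W{\mu g}\Bigr). \]
Scanning them costs $O(W/g)$.

\emph{Packets with an alive entry.} We count these for one band and one scale $s>b$, over all tiles together. Divide the $n$ deletions from $T$ into \emph{periods} of $gs$ deletions; if $gs\ge n$, there is a single period. Assign each opening to the period of the next deletion. If an opened piece has an alive entry, its segment $\sigma$ is the first alive $s$-segment of its list.

Suppose first that $\sigma$ is still alive at the end of the period. Then it is still the first alive $s$-segment. This happens for at most one segment per list and period, and not in the last period. These segments contain at most $n/g$ entries per list, so all their packets can be scanned in time $O(Hn/g)$.

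Otherwise $\sigma$ dies during the period, and all the alive entries found have their elements in the set $\Delta$ deleted during the period. These entries were unassigned after scale $s/2$ was processed. Apply Claim~1 at scale $s/2$ to $\Delta$ and to the set $R$ of halves of the $s$-segments that die during the period. The sizes of these sets $R$ sum to $2Hn/s$, and there are at most $n/s$ periods. So only $O(Hn/(\mu g))$ alive entries are found in this way. The packets containing them are scanned in time $O(Hn/g)$.

Summing over the tiles, the $n/H$ bands and the $O(\log n)$ scales gives $\tO(n^2/g)$.
\end{proof}

\subsection{Implementation Details and Complexity Analysis}

\begin{lemma}\label{lem:monitor}
Suppose that the fronts are maintained for all sets of a monitor, with blocks of size $b$. Then the requests can be supported at an additional cost of $\tO(b)$ per request and $\tO(1)$ per deletion or change of a front.
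\end{lemma}

\begin{proof}
For \textsf{first}, scan the front block. For \textsf{watch}, let $\beta$ be the block in which the prefix ends. Count the alive entries of the prefix inside $\beta$, and register the counter with their elements, so that deletions decrement it. The prefix is disjoint from the set exactly when the counter is zero and the front is at least $\beta$. Test this whenever the counter or the front changes.
\end{proof}

We can now prove the main result for simulations.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the largest simulation between two finite fuzzy graphs can be computed deterministically within each of the bounds
\[ O\bigl(\nu\cdot n^{3-c/\log\log n}\bigr)\qquad\text{and}\qquad\tO\bigl(n^3/2^{\,c\,t/(\log t)^3}\bigr), \]
where $\nu=\min(l,h)$ and $t=2+\log(n/\nu)$.
\end{theorem}

\begin{proof}
Algorithm 1 uses $O(1)$ monitors with at most $n$ sets each. By Lemmas~\ref{lem:skeleton} and~\ref{lem:monitor}, its running time is $\tO(\nu n^2b)$ plus the time spent on the fronts.

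With Lemma~\ref{lem:coarse}, the total is $\tO(\nu n^3/g)$ for $g=n^{\Omega(1/\log\log n)}$. The logarithmic factors are absorbed by decreasing $c$. This gives the first bound.

For the second bound, let $\theta$ be the largest power of two for which Lemma~\ref{lem:fine} gives $b\le\sqrt{n/\nu}$. Then $\theta=\Theta(t/\log^3t)$. Since $\nu b\le n/b\le n/2^\theta$, the total time is
\[ \tO(n^2b+n^3/2^\theta+\nu n^2b)=\tO(n^3/2^\theta). \]
If no admissible $\theta$ exists, then $t=O(1)$, and the $O(n^3)$ algorithm of~\cite{Nguyen20} meets the bound. As $\nu$ is not known in advance, we interleave that algorithm with the runs for all $O(\log n)$ candidate values of $\theta$, and stop when one of them finishes.
\end{proof}

The proof works for any initial relation $Z_0$. It therefore also applies to Kripke structures with arbitrarily many state labels, where $Z_0$ is equality of labels and $l\le2$.

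\section{Computing Directed Simulations}
\label{sec:dir}

Condition \eqref{eq:bwd} is Condition \eqref{eq:fwd} with the two graphs exchanged and the relation inverted. Accordingly, for each \emph{dual triple} $\tuple{r,x,y'}\in\SE\times V\times V'$ we put
\[
\need'(r,x,y')=\max\{E'(x',r,y')\mid\tuple{x,x'}\in Z\},\qquad
\offer'(r,x,y')=\max\{E(x,r,y)\mid\tuple{y,y'}\in\Zo\}.
\]
Two further monitors per edge label provide these values. The procedure $\Repair'(r,x,y')$ removes pairs attaining $\need'$ from $Z$ while $\need'>\offer'$. If afterwards $\need'>0$, it watches the prefix $\{y\mid E(x,r,y)\ge\need'\}$ against the set $\{y\mid\tuple{y,y'}\in\Zo\}$. \textbf{Algorithm 2} is Algorithm 1 with both kinds of triples in $\work$, each repaired by its own procedure.

\begin{theorem}\label{thm:directed}
The largest directed simulation between two finite fuzzy graphs can be computed deterministically within each of the bounds of Theorem~\ref{thm:main}, where $h$ now counts the rounds of the directed iteration.
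\end{theorem}

\begin{proof}
Suppose that a round of Algorithm 2 starts with $Z=\Zo=Z_i$. It removes only pairs that violate \eqref{eq:fwd} or \eqref{eq:bwd} with respect to $Z_i$. During the round, $\offer$ and $\offer'$ are fixed, while $\need$ and $\need'$ can only decrease. So no repair undoes another. As in Lemma~\ref{lem:skeleton}, all inequalities of both kinds hold at the end of the round, and then $Z=Z_{i+1}$.

Between consecutive repairs of a dual triple, both $\need'$ and $\offer'$ decrease strictly. The definition of $l$ covers incoming as well as outgoing edges, so a dual triple is also repaired at most $\min(l+1,h)$ times. There are still $O(1)$ monitors and $O(\nu n^2)$ requests, and the analysis in Theorem~\ref{thm:main} applies.
\end{proof}

If one graph is acyclic, a suitable order of repairs removes the dependence on $\nu$.

\begin{corollary}\label{cor:acyclic}
If one of the two fuzzy graphs is acyclic, then the largest simulation and the largest directed simulation can be computed deterministically in time $n^{3-\Omega(1/\log\log n)}$, for arbitrary degrees.
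\end{corollary}

\begin{proof}
We repair each triple once, place no watches, and update $\Zo$ to $Z$ after every repair. For simulations, the dual triples are omitted. No pair of the largest (directed) simulation is ever removed. So it suffices to repair each triple at a time when its offer has reached its final value.

If $G'$ is acyclic, visit its vertices $v$ with successors first. At $v$, repair all triples $\tuple{r,y,v}$ and then all dual triples $\tuple{r,x,v}$. Column $v$ of $Z$ is changed only by the former and by the dual triples of successors of $v$. The offers of the former depend only on the columns of successors of $v$, and the offers of the latter depend only on column $v$. These columns are final when they are used.

If $G$ is acyclic, argue symmetrically with the rows of $Z$. At a vertex $v$ of $G$, repair the dual triples $\tuple{r,v,y'}$ first and the triples $\tuple{r,v,x'}$ afterwards. In both cases there are $O(n^2)$ requests, and Lemmas~\ref{lem:coarse} and~\ref{lem:monitor} give the bound.
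\end{proof}

\section{Adapting to Fuzzy Automata}
\label{sec:aut}

A \emph{fuzzy automaton} over a fixed alphabet $\Sigma$ is a tuple $A=\tuple{V,E,\sigma,\tau}$. Here $V$ is a finite set of states, $E:V\times\Sigma\times V\to[0,1]$ gives the transitions, and $\sigma,\tau:V\to[0,1]$ give the initial and terminal degrees. Let $G_A$ be the fuzzy graph with edges $E$ and a single vertex label, whose degree at $x$ is $\tau(x)$.

A \emph{(directed) simulation} between $A$ and $A'=\tuple{V',E',\sigma',\tau'}$ is a (directed) simulation $Z$ between $G_A$ and $G_{A'}$ such that
\begin{equation}\label{eq:init}
\forall x:\ \sigma(x)>0\ \Rightarrow\ \exists x'\,\bigl(\tuple{x,x'}\in Z\ \land\ \sigma(x)\le\sigma'(x')\bigr).
\end{equation}
This is the definition of~\cite{Nguyen20}, with degrees compared by $\le$, as they are for graphs.

\begin{theorem}
Let $A$ and $A'$ be fuzzy automata, and let $n$, $\nu$ and $t$ be the parameters of $G_A$ and $G_{A'}$. Within each of the bounds \eqref{eq:bounds}, one can decide deterministically whether a (directed) simulation between $A$ and $A'$ exists, and compute the largest one if it does.
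\end{theorem}

\begin{proof}
Compute the largest (directed) simulation $Z$ between $G_A$ and $G_{A'}$, and test \eqref{eq:init} in time $O(n^2)$. If the test succeeds, $Z$ is the answer. If it fails, it also fails for every subset of $Z$, so no (directed) simulation between the automata exists.
\end{proof}

\section{Conclusions}
\label{sec:conc}

We have lowered the cubic cost of crisp simulations and directed simulations between dense fuzzy graphs by a factor of $2^{(\log n)^{1-o(1)}}$. This holds if one graph has at most $n^{1-\varepsilon}$ distinct degrees per vertex, if the iteration needs at most $n^{1-\varepsilon}$ rounds, or if one graph is acyclic. The algorithms are deterministic. Their memory use may be comparable to their running time.

Two questions remain open. We do not know whether the cubic bound can be beaten when $\min(l,h)$ is close to $n$. In that case the need and the offer of a triple may overtake each other nearly $n$ times, and our algorithms pay for each such event. We also do not know whether time $O(n^{3-\varepsilon})$ is possible for a fixed $\varepsilon>0$, even for crisp graphs.

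\end{document}
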